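\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\Fb}{\bar F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{Efficient regression and conditional quantiles for a left-truncated
response without support conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the regression model $Y=m(X)+\varepsilon$ with a left-truncated response,
the kernel product-limit estimator has a Gaussian limit at the usual rate when
the truncation is light at the point of estimation, and its variance is not
minimal. New estimators of the conditional distribution function, mean and
quantiles are defined, in every dimension and for every smoothness of $m$.
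They reach the information bound of the model with known error and truncation
distributions as soon as an explicit tail modulus is $o((nh^d)^{-1/2})$.
No regular estimator reaches the bound when this condition fails.
The condition allows an infinite product-limit variance, and even a lower tail
which is never observed at the point of estimation.
\end{abstract}

\noindent\textbf{AMS subject classifications:} Primary 62G08, 62G20, 62N01.\\
\textbf{Keywords:} Efficiency, Nonparametric regression, Quantile, Truncation.

\tableofcontents

\section{Introduction}\label{intro}
Let $X$ be an explanatory variable in $[0,1]^d$, $\varepsilon$ an error with
distribution function $F$ and $T$ a truncation variable with distribution
function $F_T$. The three variables are independent and
$Y=m(X)+\varepsilon$. An individual is recorded only if $T\le Y$, so the data
$(X_i,T_i,Y_i)_{i\le n}$ are independent draws from the distribution of
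$(X,T,Y)$ given this event. The function $m$ and the three distributions are
unknown. The parameters of interest are $F_{Y|X}(y;x)=F(y-m(x))$, its mean and
its quantiles.

With a kernel $K$ and $K_h=h^{-d}K(\cdot/h)$, the kernel product-limit
estimator is
$$\wh F_{Y|X,n}(y;x)=1-\prod_{i:Y_i\le y}\Big\{1-\frac{K_h(X_i-x)}
{\sum_jK_h(X_j-x)1_{\{T_j\le Y_i\le Y_j\}}}\Big\}.$$
For $d=1$ and a twice differentiable model, Theorem 4.1 of Pons \cite{pons}
states that this estimator and its mean have Gaussian limits at the rate
$(nh)^{1/2}$; see also \cite{igl}. The limiting variance is finite only under
the condition of Woodroofe \cite{wood,sw} at the point $x$,
\begin{equation}\label{wood}
\int\frac{dF(t)}{F_T(t+m(x))}<\infty,
\end{equation}
which is usually ensured by a gap between the lower endpoints of the supports.
Kernel averages weighted by the inverse of an estimator of $F_T$
\cite{ol,lop} have the same restriction.

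These estimators do not use the fact that the errors have the same
distribution at every $x$. Under right-censoring, this fact transfers tail
information between values of the covariate \cite{vka}. Under a fixed
truncation, it identifies $m$ up to a constant \cite{ll,chen}. Adaptation to
an unknown error distribution is known for kernel regression with complete
data \cite{lx,yss}, and efficient estimators are known for truncated linear
regression \cite{ly}. The closest result is that of Linton, Mammen, Nielsen
and Van Keilegom \cite{lmnv} for filtered data. Their two-step estimator has
the variance of a local estimator with a known hazard function. It requires a
twice differentiable hazard and a weight supported where the probability of
being at risk is bounded below, and it starts from a preliminary estimator
whose uniform rate is assumed.

This paper determines the smallest variance in the theorem of \cite{pons} and
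the exact condition under which it can be reached. Theorem \ref{main} gives
estimators whose errors, multiplied by $(nh^d)^{1/2}$, converge to
$$-f(y-m(x))Z(x)\quad\mbox{for }F_{Y|X}(y;x),\qquad Z(x)\quad\mbox{for }m(x).$$
Here $f=F'$, $Z(x)\sim N(0,\|K\|_2^2/I(x))$, and $I(x)$ is the Fisher
information for known $F$ and $F_T$. Condition (\ref{wood}) is replaced by
$(nh^d)^{1/2}r_n\to0$, for an explicit tail modulus $r_n$. Theorem \ref{opt}
shows that the variance is minimal and that this condition is necessary.
Differences $m(x)-m(x')$ need no tail condition. Section \ref{comp} shows that
the variance improves on those of \cite{pons,igl,ol,lop,lmnv}.

The errors are supposed to have a finite Fisher information, which is not
required in \cite{pons}. The estimators are designed for the asymptotic
theory, and no claim is made about their computational cost. The marginal mean
of $Y$ is not a local parameter and it is not considered here; see \cite{sw}.

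\section{Information and tail modulus under left-truncation}\label{model}
Let $g$ be the density of $X$ in the population and $\alpha>0$ the probability
of being recorded. From now on, $P$ and $E$ refer to the distribution of the
observations,
$$dP=\alpha^{-1}1_{\{t\le y\}}\,g(x)f(y-m(x))\,dx\,dF_T(t)\,dy .$$
The function $F_T$ is arbitrary and it may be degenerate. Denote
$\tau=\inf\{t:F_T(t)>0\}\ge-\infty$, $\Fb=1-F$, $\Lambda=-\log\Fb$,
$\lambda=f/\Fb$, $\ell=-f'/f$ and
$$G_x(t)=\alpha^{-1}g(x)F_T(t+m(x)),\qquad G(t)=\int G_x(t)\,dx .$$
Under $P$, the pair $(X,\varepsilon)$ has the density $G_x(t)f(t)$ and $X$ has
the density $g^*(x)=\int G_x\,dF$. Given $X=x$, the response has the
distribution $Q_{m(x)}$, where $Q_\theta$ has a density proportional to
$F_T(y)f(y-\theta)$. The information at $x$ is
$$I(x)=g^*(x)\,{\rm var}\{\ell(\varepsilon)\mid X=x\}
=\min_b\int(\ell-b)^2G_x\,dF .$$
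With the nonincreasing weights $w_0=1$ and $w_1(t)=1+\max(-t,0)$, the tail
moduli are
\begin{equation}\label{rn}
r_{n,j}=\inf_t\Big\{\int_{-\infty}^tw_j\,dF
+\Big(\frac1n\int_t^\infty\frac{w_j^2}{G}\,dF\Big)^{1/2}\Big\},\qquad j=0,1.
\end{equation}
The index $j=0$ corresponds to the distribution function and $j=1$ to the
mean. The moduli involve the whole sample size and the average $G$, instead of
$nh^d$ and $G_x$.

\begin{condition}\label{cond}
C1. On $[0,1]^d$, $g$ is positive and H\"older continuous of some order, and
$m$ belongs to the H\"older class $C^s$, $s>0$: its derivatives of order
$k=\lceil s\rceil-1$ are H\"older continuous of order $s-k$.\\
C2. $f$ is absolutely continuous and $I_f=\int\ell^2dF<\infty$.\\
C3. On $(\tau-\min m,\infty)$, $f$ is not of the form $Ae^{-bt}$, $A\ge0$.\\
C4. $K$ is bounded, supported by $[-1,1]^d$, and $\int K=1$. Moreover
$nh^{d+2s}=O(1)$ and $nh^d\ge n^c$ for some $c>0$.\\
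C5 (only for $j=1$). $\int|t|^p\,dF<\infty$ for some $p>2$.
\end{condition}
Conditions C1--C4 are assumed throughout. Condition C3 says that $I(x)>0$ for
every $x$. It holds automatically when $\tau-\min m$ does not exceed the lower
endpoint of $F$. Condition C4 contains the bandwidths of \cite{pons} and the
optimal order $n^{-1/(2s+d)}$.

The following notation is used in the sequel:
$$a=(nh^d)^{-1/2},\qquad L=\log n,\qquad\sigma=a^{1/2},\qquad\delta=L^4a .$$
The positive constants $c$ and $C$ may depend on the model. We write
$U_n=O_*(b_n)$ if $|U_n|\le L^Cb_n$, and $U_n=o_*(b_n)$ if
$|U_n|\le n^{-c}b_n$, with probability tending to one and uniformly in the
free arguments. Thus $O_*(1)o_*(b_n)=o_*(b_n)$. By C4, $a$ and $h$ are
$o_*(1)$, $h^s=O(a)$ and $n^{-1/2}=o_*(a)$.

Since $f(t)=\int_t^\infty\ell\,dF$, we have $f\le(I_f\Fb)^{1/2}$. Hence $f$ is
bounded, $\Fb^{1/2}$ is Lipschitz, $f'$ is square integrable and $f$ is
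H\"older continuous of order $1/2$. From $\lambda'=f'/\Fb+\lambda^2$ and the
Cauchy-Schwarz inequality,
\begin{equation}\label{lam}
\int_{-\infty}^t|\lambda'|\le C\Fb(t)^{-1/2},\qquad
\int_{-\infty}^t\lambda'^2\le C\Fb(t)^{-4}.
\end{equation}
The next proposition identifies $r_{n,j}$ as a modulus of continuity, in the
spirit of \cite{dl}.

\begin{proposition}\label{dual}
Let $n\ge2$, $w=w_j$ and $r=r_{n,j}$.\\
(i) If $|\phi|\le1$ and $n\int\phi^2G\,dF\le1$, then $\int|\phi|w\,dF\le r$.\\
(ii) There is a nonincreasing $\phi^*\ge0$ satisfying these constraints with
$\int\phi^*w\,dF\ge r/2$.\\
(iii) There is a real $z$ such that
$$\int_{-\infty}^zw\,dF\le r,\qquad\int_z^\infty\frac{w^2}{nG}\,dF\le r^2,
\qquad\frac w{nG}\le r\ \mbox{ on }(z,\infty).$$
\end{proposition}
\begin{proof}
For (i), split the integral at $t$ and use the Cauchy-Schwarz inequality on
$(t,\infty)$. Since $\int G\,dF=1$, there is $\beta>0$ such that
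$\phi^*=\min(1,\beta w/G)$ satisfies $n\int\phi^{*2}G\,dF=1$. Let
$z=\sup\{t:\phi^*(t)=1\}$, $S_1=\int_{-\infty}^zw\,dF$ and
$S_2=\int_z^\infty w^2G^{-1}dF$. By (i),
$S=S_1+\beta S_2=\int\phi^*w\,dF\le r$. As $G\le\beta w$ on $(-\infty,z)$, we
have $1/n\le\beta S$. Therefore $S_2/n\le S^2$ and $r\le2S$. Finally
$w/(nG)\le1/(n\beta)\le S$ on $(z,\infty)$.
\end{proof}

\section{Estimation of the regression function up to a constant}\label{pilot}
Replacing $(m,\varepsilon)$ by $(m-m(0),\varepsilon+m(0))$ leaves the data and
$r_{n,0}$ unchanged, and it changes $r_{n,1}$ by a bounded factor. In the
propositions of Sections \ref{pilot}--\ref{local} we therefore take $m(0)=0$,
and the errors are not centered. By C3, there are rationals such that
\begin{equation}\label{t012}
\tau-\min m<t_0<t_1<t_2,\qquad\Fb(t_2)>0,\qquad\lambda(t_1)\ne\lambda(t_2).
\end{equation}

The sample is split into three auxiliary samples of size
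$N=\lfloor n/L\rfloor$, with empirical distributions $P_1,P_2,P_3$, and a main
sample of size $n-3N$. An estimator is set to zero when its definition is
void. We use the relative Vapnik-Chervonenkis inequality
\cite[Theorem 5.1]{bbl}: over a class of sets $A$ of bounded VC dimension, with
probability tending to one,
\begin{equation}\label{vc}
|P_k(A)-P(A)|\le C\{(P(A)L/N)^{1/2}+L/N\}.
\end{equation}

Let $\mathcal B$ be the partition of $[0,1]^d$ into cubes of side
$1/\lceil1/h\rceil$. Let $\mathcal M$ be the countable set of functions $\mu$
with the following two properties. On each cube, $\mu$ is a polynomial of
degree less than $s$ with rational coefficients. There is a function
$\mu^\circ$ with $\|\mu^\circ\|_{C^s}\le L$, $\mu^\circ(0)=0$ and
$\|\mu-\mu^\circ\|_\infty\le La$. For $\mu\in\mathcal M$ and $v\ge0$, put
$$H_B(t,v)=|B|^{-1}P_1\{X\in B,\ T\le\mu(X)+t,\ Y>\mu(X)+t+v\}.$$
The estimator $\wh m_0$ is the first $\mu$, in a fixed enumeration, such that
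\begin{equation}\label{acc}
|H_B(t,v)H_{B'}(t,0)-H_{B'}(t,v)H_B(t,0)|\le L^2a
\end{equation}
for all $B,B'\in\mathcal B$, all real $t$ and all $v\ge0$. The comparison of
residuals above a common threshold goes back to \cite{bcy}, and the use of an
interpolation inequality in the next proof follows \cite{nem}.

\begin{proposition}\label{p0}
With probability tending to one, $\|\wh m_0-m\|_\infty\le2L^3a$.
\end{proposition}
\begin{proof}
The sets defining $H_B$ are described by a cube and two polynomial
inequalities of bounded degree. By (\ref{vc}), uniformly in $\mu,B,t,v$,
\begin{equation}\label{HB}
H_B(t,v)=\frac1{\alpha|B|}\int_Bg\,F_T(\mu+t)\,\Fb(t+v+\mu-m)\,dx+O(La).
\end{equation}
Let $\gamma_B=(\alpha|B|)^{-1}\int_Bg\,F_T(\mu+t)\,dx\le C$. Taylor's formula
provides $\mu\in\mathcal M$ with $\|\mu-m\|_\infty\le Ca$. For this function,
$H_B(t,v)=\gamma_B\Fb(t+v)+O(La)$ and (\ref{acc}) holds. So $\wh m_0$ is
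defined.

Conversely, let $\mu$ satisfy (\ref{acc}), $\Delta^\circ=\mu^\circ-m$ and
$\Omega=\max\Delta^\circ-\min\Delta^\circ$. Since $\Delta^\circ(0)=0$, we have
$\|\Delta^\circ\|_\infty\le\Omega$, and it suffices to exclude
$\Omega\ge L^3a$. Take $v=t_2-t_1$ and $\rho(t)=\Fb(t+v)/\Fb(t)$. Then
$\rho'(t_1)=\rho(t_1)\{\lambda(t_1)-\lambda(t_2)\}\ne0$, so $|\rho'|\ge c$ on an
interval $[t_1,t_1+\eta_0]$ with $0<\eta_0<v$. Let
$\Omega'=\min(\Omega,\eta_0)$.

Suppose $\Omega\ge L^3a$. The oscillation of $\Delta^\circ$ on a cube is then
$o(\Omega')$. Indeed, it is at most $CLa$ if $s\le1$. If $s>1$, it is at most
$C\Omega^{1-1/s}(La)^{1/s}$, with $\Omega\le CL$, by the Landau-Kolmogorov
inequality
$\|\nabla\Delta^\circ\|_\infty\le
C\|\Delta^\circ\|_\infty^{1-1/s}\|\Delta^\circ\|_{C^s}^{1/s}$.

By continuity, there are cubes $B,B'$ and points $u\in B$, $u'\in B'$ with
$\Delta^\circ(u')-\Delta^\circ(u)=\Omega'$. For $t=t_1-\Delta^\circ(u)$, the
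function $t+\mu-m$ equals $t_1+o(\Omega')$ on $B$ and
$t_1+\Omega'+o(\Omega')$ on $B'$. In particular $\mu+t\ge t_0+\min m$ on both
cubes, so that $\gamma_B,\gamma_{B'}\ge c$. By (\ref{HB}), the left side of
(\ref{acc}) is at least
$c|\rho(t_1+\Omega')-\rho(t_1)|-o(\Omega')\ge c\Omega'$. This exceeds $L^2a$,
a contradiction.
\end{proof}

The error of $\wh m_0$ is larger than $a$, and it would be transmitted to an
estimator of $F$. A second step makes its averages over larger cubes nearly
equal. Let $\mathcal D$ be the partition into cubes of side
$1/\lceil h^{-1/2}\rceil$ and let $D_0$ be one of them. For $D\in\mathcal D$,
$z\ge t$ and $t'>t$, put
\begin{align*}
H^*_D(t,z)&=|D|^{-1}P_2\{X\in D,\ T\le\inf\nolimits_D\wh m_0+t,\
Y>\wh m_0(X)+z\},\\
S_D(\theta)&=\frac{H^*_D(t,t'+\theta)}{H^*_D(t,t+\theta)},\qquad
\wh b=\frac{S_{D_0}(\sigma)-S_{D_0}(0)}{\sigma}.
\end{align*}
Choose the first rational pair $t<t'$ such that
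$\min_DH^*_D(t,t+\sigma)\ge1/L$ and $|\wh b|\ge1/L$, and define
$$\wh m_1=\wh m_0-\{S_D(0)-S_{D_0}(0)\}/\wh b\quad\mbox{on }D.$$

\begin{proposition}\label{p1}
There is a real $c_n$, depending on the first two samples, such that
$\Delta=\wh m_1-m-c_n$ satisfies, with probability tending to one,
$$|c_n|\le\delta,\qquad\|\Delta\|_\infty\le\delta,\qquad
\max_{D\in\mathcal D}\frac1{|D|}\Big|\int_Dg\Delta\Big|=o_*(a).$$
\end{proposition}
\begin{proof}
Let $c_D=\int_Dg(\wh m_0-m)/\int_Dg$. Apply (\ref{vc}) conditionally on the
first sample. The deviation of $H^*_D$ from its mean is
$O_*(ah^{d/4})=o_*(a)$. Expand $\Fb(z+\wh m_0-m)$ around $z+c_D$. The linear
term integrates to zero and the remainder is $O_*(a^{3/2})$, hence
$$H^*_D(t,z)=\gamma_D\Fb(z+c_D)+o_*(a),\qquad
\gamma_D=\frac{F_T(\inf_D\wh m_0+t)}{\alpha|D|}\int_Dg .$$
For a pair satisfying the first constraint, $\gamma_D\ge c/L$ and
$\Fb(t+2\sigma)\ge c/L$. With $\rho(\theta)=\Fb(t'+\theta)/\Fb(t+\theta)$, it
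follows that $S_D(\theta)=\rho(c_D+\theta)+o_*(a)$ for $\theta=0,\sigma$, and
that $\rho(\theta)=\rho(0)+\theta\rho'(0)+O_*(|\theta|^{3/2})$ for
$|\theta|\le2\sigma$. Therefore
$$\wh b=\rho'(0)+o_*(1),\qquad
S_D(0)-S_{D_0}(0)=\rho'(0)(c_D-c_{D_0})+o_*(a).$$
By (\ref{t012}), the pair $(t_1,t_2)$ satisfies both constraints with
probability tending to one. For every pair satisfying both, the correction
subtracted on $D$ equals $c_D-c_{D_0}+o_*(a)$. With $c_n=c_{D_0}$, this gives
$\Delta=\wh m_0-m-c_D+o_*(a)$ on $D$.
\end{proof}

\section{Estimation of the error distribution}\label{errors}
Consider either the third sample or the main sample, and denote its size by
$\nu$. With the residuals $e_i=Y_i-\wh m_1(X_i)$, define
$$\wh\Lambda(t)=\sum_i\frac{1_{\{e_i\le t\}}}
{\#\{k:T_k-\wh m_1(X_k)<e_i\le e_k\}},\qquad
\cE(t)=\wh\Lambda(t-c_n)-\Lambda(t).$$
The estimator $1-\exp(-\wh\Lambda)$ is denoted $\check F$ for the third sample
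and $\wh F$ for the main sample. The mean of the errors is estimated by
$$\wh\mu_\varepsilon=u_n-\int_{-\infty}^{u_n}\wh F(t)\,dt,\qquad
u_n=(L^{11}a)^{-1}.$$

In this section the first two samples are fixed in the event of Proposition
\ref{p1}. Let $\Delta_i=\Delta(X_i)$,
$R_i(u)=1_{\{T_i-m(X_i)<u+\Delta_i\le\varepsilon_i\}}$,
$\wh\pi=\nu^{-1}\sum_iR_i$ and
$$\wh q(u)=\nu^{-1}\sum_iR_i(u)\{\lambda(u+\Delta_i)-\lambda(u)\},\qquad
\omega(u)=\int_{u-\delta}^{u+\delta}|\lambda'| .$$
Given the $(X_i,T_i)$, the process $1_{\{e_i+c_n\le u\}}$ has the intensity
$R_i(u)\lambda(u+\Delta_i)$. The usual decomposition of a Nelson-Aalen
estimator \cite{abgk} gives, where $\Fb(t+\delta)>0$ and with $0/0=0$,
$$\cE=M+A-V,\qquad A(t)=\int_{-\infty}^t\wh q/\wh\pi,\qquad
V(t)=\int_{-\infty}^t1_{\{\wh\pi=0\}}\lambda .$$
The martingale $M$ has
$d\langle M\rangle=(\nu\wh\pi)^{-2}\sum_iR_i\lambda(u+\Delta_i)\,du$. The
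variable $\nu\wh\pi(u)$ is binomial, with a parameter
$\pi(u)\ge G(u-\delta)\Fb(u+\delta)$ for almost every $u$. Let
$\lambda^+(u)=\sup_{|v|\le\delta}\lambda(u+v)$, which is at most
$\min\{\lambda(u),\lambda(u-\delta)\}+\omega(u)$. Then
\begin{equation}\label{basic}
\begin{aligned}
|dA|&\le\omega\,du,&
E\,d\wh\Lambda(u-c_n)&\le\lambda^+du,\\
E\,d\langle M\rangle&\le\frac{2\lambda^+}{\nu\pi}\,du,\qquad&
E\,dV&\le\lambda^+\min\Big(1,\frac1{\nu\pi}\Big)du .
\end{aligned}
\end{equation}
For $\kappa>0$, consider the interval
$$\cC=[t_-,t_+]=\{t:G(t-\delta)\ge n^{-\kappa},\
\Fb(t+\delta)\ge n^{-\kappa}\},$$
which contains $t_0$ for large $n$. The estimators do not depend on $\kappa$.

\begin{proposition}\label{core}
If $\kappa$ is small enough, $\sup_{\cC}|\cE-\cE(t_0)|=o_*(a)$. Moreover
$\cE(t_0)=O_P(1)$.
\end{proposition}
\begin{proof}
The last assertion follows from (\ref{basic}). On $\cC$, both $\pi$ and
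$G\Fb$ are at least $n^{-2\kappa}$, and (\ref{lam}) gives
$$\int_\cC\lambda^+\le CL,\qquad\int_\cC\omega\le C\delta n^{\kappa/2},\qquad
\Big(\int_\cC\omega^2\Big)^{1/2}\le C\delta n^{2\kappa}.$$
By (\ref{basic}) and Doob's inequality, the oscillations of $M$ and $V$ on
$\cC$ are $O_*(n^{\kappa-1/2})$, which is $o_*(a)$ for small $\kappa$.

It remains to study $A$. Let $R^0_i$ be $R_i$ with $\Delta_i$ replaced by zero
and let $\chi(u)=E|R_i(u)-R^0_i(u)|$, so that $\int\chi^2\le\int\chi\le2\delta$.
For almost every $u$, $ER_i^0(u)=G\Fb(u)$ and
\begin{align*}
q(u)&:=E[R_i^0(u)\{\lambda(u+\Delta_i)-\lambda(u)\}]\\
&=\Fb(u)\int G_x(u)\{\lambda(u+\Delta(x))-\lambda(u)\}\,dx .
\end{align*}
Since $|\wh q|\le\omega\wh\pi$,
$$E\Big|\frac{\wh q}{\wh\pi}-\frac q{G\Fb}\Big|
\le\frac{\omega E|\wh\pi-G\Fb|+E|\wh q-q|}{G\Fb}
\le2n^{2\kappa}\omega\,(\nu^{-1/2}+\chi).$$
The integral of this bound over $\cC$ is at most
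$Cn^{4\kappa}\delta(\nu^{-1/2}+\delta^{1/2})=o_*(a)$.

For $t\in\cC$, let $\Phi_\theta(u)=1_{[t_-,t]}(u)F_T(u+\theta)/G(u)$. Then
\begin{equation}\label{drift}
\int_{t_-}^t\frac q{G\Fb}=\frac1\alpha\int g(x)\int_0^{\Delta(x)}
\int\Phi_{m(x)}(u-v)\lambda'(u)\,du\,dv\,dx .
\end{equation}
The supremum and the total variation of $\Phi_\theta$ are at most $Cn^\kappa$,
and $\|F_T(\cdot+\theta)-F_T(\cdot+\theta')\|_2^2\le|\theta-\theta'|$. Fix a
point $x_D$ in each $D\in\mathcal D$. For $x\in D$ and $|v|\le\delta$,
$$\|\Phi_{m(x)}(\cdot-v)-\Phi_{m(x_D)}\|_2
\le Cn^\kappa(\delta+h^{(s\wedge1)/2})^{1/2}.$$
By (\ref{lam}), the expression (\ref{drift}) is therefore equal to
$$\frac1\alpha\sum_D\Big(\int_Dg\Delta\Big)\int\Phi_{m(x_D)}\lambda'
+O\big(n^{3\kappa}\delta(\delta+h^{(s\wedge1)/2})^{1/2}\big),$$
where $|\int\Phi_\theta\lambda'|\le Cn^{2\kappa}$. By Proposition \ref{p1},
both terms are $o_*(a)$ for small $\kappa$, uniformly in $t$.
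\end{proof}

\begin{proposition}\label{tails}
If $r_{n,0}=O(n^{-c})$ for some $c>0$, then
$$\sup_t|\wh F(t-c_n)-F(t)|=O_P(r_{n,0})+o_P(a).$$
If in addition C5 holds, then
$\wh\mu_\varepsilon+c_n-\int t\,dF=O_P(r_{n,1})+o_P(a)$.
\end{proposition}
\begin{proof}
Let $w=w_j$ and $r=r_{n,j}$. Since $r_{n,0}\to0$, $G$ is positive $F$-almost
everywhere, and hence $r\to0$ in both cases. Take $t'=t_-$ if $j=0$. If $j=1$,
take $t'=\max(t_-,-n^{c'})$, with $c'>0$ so small that
$n^{c'}\sup_\cC|\cE-\cE(t_0)|=o_P(a)$.

\emph{Lower tail.} Proposition \ref{dual}(i), applied to the indicator of
$(-\infty,t_--\delta)$, gives
$F(t_--\delta)\le r_{\lfloor n^\kappa\rfloor,0}$. Hence
$F(t'+\delta)=o_*(1)$. On $(-\infty,t_1]$, $\Fb$ is bounded below and
$|\lambda'|\le C(1+|\ell|)f$. Using H\"older's inequality and C5 when $j=1$,
$$\int_{-\infty}^{t'}w\omega\le
C\delta\Big(\int_{-\infty}^{t'+\delta}w^2dF\Big)^{1/2}=o(a).$$
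Put $\bar r=r+\int_{-\infty}^{t'}w\omega$. With $z$ given by Proposition
\ref{dual}(iii), write $\cE=M_1+\cE_1$ on $(-\infty,t']$, where
$M_1(t)=M(t)-M(t\wedge(z+\delta))$. We apply (\ref{basic}) with
$\lambda^+(u)\le Cf(u-\delta)+\omega(u)$, $\pi(u)\ge cG(u-\delta)$ and
$w(u)\le w(u-\delta)$. First,
$$E\int_{-\infty}^{t'}w^2d\langle M_1\rangle
\le C\int_{(z+\delta,t']}\frac{w^2(u)\{f(u-\delta)+\omega(u)\}}{nG(u-\delta)}du
\le Cr^2+Cr\int_{-\infty}^{t'}w\omega,$$
which is at most $C\bar r^2$. Next,
$|d\cE_1|\le d\wh\Lambda(\cdot-c_n)+d\Lambda$ below $z+\delta$ and
$|d\cE_1|\le|dA|+dV$ above it. Therefore
$$E\int_{-\infty}^{t'}w\,|d\cE_1|\le
C\Big\{\int_{-\infty}^zw\,dF+\int_z^\infty\frac{w\,dF}{nG}
+\int_{-\infty}^{t'}w\omega\Big\}\le C\bar r .$$
As $w\ge w(t')$ on $(-\infty,t']$, Doob's inequality and Proposition
\ref{core} yield
\begin{equation}\label{left}
w(t')\sup_{t\le t_+}|\cE(t)|=O_P(r)+o_P(a).
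\end{equation}

\emph{Upper tail.} Choose $t^*>t_+$ with $\Fb(t^*)=L^2\delta^2$. Since
$\Fb^{1/2}$ is Lipschitz, $\Fb(u+\delta)\ge\Fb(u)/2$ for $u\le t^*$, and
$\pi\ge c\Fb$ on $[t_+,t^*]$. By (\ref{lam}) and (\ref{basic}),
$\int_{-\infty}^t|dA|\le C\delta\Fb(t)^{-1/2}$ for $t\le t^*$, and
$$E\int_{t_+}^{t^*}\Fb\,d\langle M\rangle\le\frac{CL}n\le\delta^2,\qquad
E\int_{t_+}^{t^*}\Fb^{1/2}dV\le\frac C{nL\delta}\le\delta .$$
An integration by parts bounds $\Fb^{1/2}(t)|M(t)-M(t_+)|$ by
$2\sup_{u\le t}|\int_{t_+}^u\Fb^{1/2}dM|$. Consequently
\begin{equation}\label{right}
\sup_{t_+\le t\le t^*}\Fb^{1/2}(t)|\cE(t)-\cE(t_+)|=O_P(\delta).
\end{equation}

\emph{Distribution function.} By (\ref{left}) and (\ref{right}),
$\sup_{t\le t^*}|\cE|=o_P(1)$. On $(-\infty,t^*]$, the difference
$\wh F(\cdot-c_n)-F=\Fb(1-e^{-\cE})$ is then bounded by $2\Fb|\cE|$ with
probability tending to one. Beyond $t^*$ it is $O_P(L^2\delta^2)$, by
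monotonicity. Since $\Fb(t_+)=o_*(1)$, the first assertion follows.

\emph{Mean.} By C5, $\int_{u_n+c_n}^\infty\Fb\le Cu_n^{1-p}=o(a)$. So it
suffices to bound the integral of $\wh F(\cdot-c_n)-F$ over
$(-\infty,u_n+c_n]$. The part beyond $t^*$ is $O_P(u_nL^2\delta^2)=o_P(a)$.
The part in $[t',t^*]$ is $O_P(r)+o_P(a)$ by (\ref{left}) and (\ref{right}),
because $\int_{t'}^\infty\Fb\le Cw(t')$ and, by C5,
$\int_{t_+}^\infty\Fb^{1/2}=o_*(1)$.

On $(-\infty,t']$, $|1-e^{-\cE}-M_1|\le C(|\cE_1|+M_1^2)$ with probability
tending to one, and $t'-u\le Cw(u)$. Fubini's theorem and the bounds for the
lower tail give
$$E\int_{-\infty}^{t'}|\cE_1|\,dt\le C\bar r,\qquad
E\int_{-\infty}^{t'}M_1^2\,dt
+E\Big(\int_{-\infty}^{t'}\Fb M_1\,dt\Big)^2\le C\bar r^2 .$$
This part is thus $O_P(\bar r)$, and $\bar r=r+o(a)$.
\end{proof}

\section{Conditional distribution function, mean and quantiles}\label{local}
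Fix $x$ in $(0,1)^d$. The last step is a one-step correction with an estimated
score, a method due to Le Cam and used with sample splitting in \cite{bickel}.
It is applied here to the family $Q_\theta$.

Let $\eta=L^{-3}$, $y_k=k\eta$ for integer $k$, and let $B\in\mathcal B$
contain $x$. Let $y_-$ and $y_+$ be the smallest and the largest $y_k$ in
$[-L,L]$ such that $|B|^{-1}P_1\{X\in B,\,T\le y_k<Y\}\ge1/L$. On
$J=(y_-+\eta,y_+]$, define the product-limit estimator
$$\wh F_T(y)=\prod_{y<t\le y_+}\Big\{1-\frac{P_1(T=t)}{P_1(T\le t\le Y)}\Big\}.$$
Put $\check f_k=\sigma^{-1}\{\check F(y_k-\wh m_1(x)+\sigma)
-\check F(y_k-\wh m_1(x))\}$. A cell $(y_k,y_{k+1}]\subset J$ is retained if
$\min(\check f_k,\check f_{k+1})\ge1/L$. Let
$\wh\ell=\eta^{-1}\log(\check f_k/\check f_{k+1})$ on a retained cell and
$\wh\ell=0$ elsewhere. Define
\begin{align*}
\wh\Gamma(\theta)&=\frac{\int_J\wh\ell(y)\wh F_T(y)\,d\check F(y-\theta)}
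{\int_J\wh F_T(y)\,d\check F(y-\theta)},\\
U(z)&=\frac1\nu\sum_iK_h(X_i-x)1_J(Y_i)
\{\wh\ell(Y_i)-\wh\Gamma(\wh m_1(X_i)+z)\},\\
\wh\theta(x)&=\int K_h(u-x)\wh m_1(u)\,du+\frac{\sigma U(0)}{U(0)-U(\sigma)},
\end{align*}
where the sum is over the main sample and $\nu=n-3N$. The final estimators are
$$\wt F_{Y|X,n}(y;x)=\wh F(y-\wh\theta(x)),\qquad
\wt m_n(x)=\wh\theta(x)+\wh\mu_\varepsilon,$$
and $\wt q_n(u;x)=\inf\{y:\wt F_{Y|X,n}(y;x)\ge u\}$. They depend only on the
data, $s$, $K$ and $h$. Their expansions involve
$m_h(x)=\int K_h(u-x)m(u)\,du$ and
$$Z_n(x)=\frac1{naI(x)}\sum_{i=1}^nK_h(X_i-x)
[\ell(\varepsilon_i)-E\{\ell(\varepsilon_i)\mid X_i\}].$$

\begin{proposition}\label{onestep}
$\wh\theta(x)=m_h(x)+c_n+aZ_n(x)+o_P(a)$.
\end{proposition}
\begin{proof}
Let $\theta_0=m(x)$ and
$\Theta=\{\theta:|\theta-\theta_0|\le2\sigma+Lh^{s\wedge1}\}$, an interval of
length $o_*(1)$. The bounds below hold with probability tending to one,
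uniformly over $\theta\in\Theta$.

\emph{The interval $J$.} By (\ref{vc}), the statistic defining $y_\pm$ equals
$\alpha^{-1}g(x)F_T(y_k)\Fb(y_k-\theta_0)+o_*(1)$. So $F_T(y_-)$ and
$\Fb(y_+-\theta_0)$ are at least $c/L$, and $J$ contains any given compact
subset of $\{y>\tau:\Fb(y-\theta_0)>0\}$. The set
$\{u:|m(u)-\theta_0|\le\eta/2\}$ has Lebesgue measure at least $L^{-C}$.
Integrating over this set shows that $y-\theta\in\cC$ for
$y\in[y_-+\eta,y_++\sigma]$, and that $R_T(t)=P(T\le t\le Y)\ge L^{-C}$ on
$[y_-,y_+]$. For these $y$, Proposition \ref{core} gives
\begin{equation}\label{Fcheck}
1-\check F(y-\theta-c_n)=C_n\Fb(y-\theta)+o_*(a),\qquad
\log C_n=-\cE(t_0)=O_P(1).
\end{equation}

\emph{The truncation distribution.} The measure $P(T\in dt)/R_T(t)$ equals
$dF_T/F_T$, and its product integral over $(y,y_+]$ is $F_T(y)/F_T(y_+)$. The
total variation of $1/R_T$ on $J$ is $O_*(1)$. By (\ref{vc}) and an
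integration by parts, this measure and its empirical version differ by
$O_*(n^{-1/2})$ on every subinterval of $J$. By Duhamel's formula \cite{gj},
the difference of the two product integrals is the integral, against the
difference of the measures, of a product of two monotone functions with values
in $[0,1]$. Hence, on $J$,
\begin{equation}\label{FT}
\wh F_T=F_T/F_T(y_+)+o_*(a).
\end{equation}

\emph{The score.} By (\ref{Fcheck}), $\check f_k=C_nf(y_k-\theta)+o_*(1)$ on
the closure of $J$. The oscillation of $f$ on a cell is $O(L^{-3/2})$. On a
retained cell, $f(\cdot-\theta)$ therefore varies by a factor of at most 2, and
$\wh\ell$ differs by $o_*(1)$ from the Lebesgue average of $\ell(\cdot-\theta)$
over the cell. The supremum and the total variation of $\wh\ell$ are $O_*(1)$.

Let $J'$ be the union of the retained cells. Let $\Pi$ replace a function by
its average on each retained cell, and by zero outside $J'$. In
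$L^2(f(y-\theta)dy)$, the operator $\Pi$ has norm at most $\sqrt2$. Moreover
$(\Pi-1_{J'})\psi(\cdot-\theta)\to0$ in this space for every continuous $\psi$
with compact support. By density, the same holds for $\psi=\ell$.

Every $y>\tau$ with $f(y-\theta_0)>0$ belongs to $J'$ with probability tending
to one, and $Q_\theta\to Q_{\theta_0}$ in total variation. So
$Q_\theta(J')\to1$ in probability. As the density of $Q_\theta$ is at most
$Cf(y-\theta)$, we obtain
\begin{equation}\label{score}
\sup_{\theta\in\Theta}\Big[Q_\theta(J^c)
+\int\{\wh\ell(y)-\ell(y-\theta)\}^2dQ_\theta(y)\Big]=o_P(1).
\end{equation}

\emph{The centering.} Let $\Gamma(\theta)=\int_J\wh\ell\,dQ_\theta/Q_\theta(J)$.
By (\ref{Fcheck}), (\ref{FT}) and an integration by parts,
$\wh\Gamma(\theta+c_n)=\Gamma(\theta)+o_*(a)$, since the factor $C_n/F_T(y_+)$
cancels in the ratio. If $\beta$ has compact support and bounded variation, the
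derivative of $\int\beta(y)f(y-\theta)dy$ is $\int f(y-\theta)d\beta(y)$. It
follows that $\Gamma'$ is H\"older continuous of order $1/2$ on $\Theta$, with a
constant $O_*(1)$. For $X_i$ in the kernel window and $z\in\{0,\sigma\}$, this
gives
\begin{equation}\label{Gam}
\wh\Gamma(\wh m_1(X_i)+z)=\Gamma(m(X_i))+\Gamma'(\theta_0)(\Delta_i+z)+o_*(a+z).
\end{equation}
The derivative $\Gamma'(\theta_0)$ is the covariance of $\wh\ell$ and
$\ell(\cdot-\theta_0)$ under $Q_{\theta_0}(\cdot\mid J)$. Let
$\gamma(u)=g^*(u)Q_{m(u)}(J)$. By (\ref{score}),
$I_n=\gamma(x)\Gamma'(\theta_0)$ converges in probability to $I(x)>0$.

\emph{The expansion.} Condition on the auxiliary samples and put
$W_i=K_h(X_i-x)1_J(Y_i)$. By C1 and C2, $\gamma(u)=\gamma(x)+o_*(1)$ in the
kernel window. Computing means and variances gives
$\nu^{-1}\sum|W_i|=O_P(1)$ and
$$\frac1\nu\sum_iW_i=\gamma(x)+o_*(1),\qquad
\frac1\nu\sum_iW_i\Delta_i=\gamma(x)\Delta_h+o_*(a),$$
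where $\Delta_h=\int K_h(u-x)\Delta(u)du=O_*(a)$. The terms of
$U^\circ=\nu^{-1}\sum W_i\{\wh\ell(Y_i)-\Gamma(m(X_i))\}$ are centered given
$X_i$. By (\ref{score}), replacing
$1_J(Y_i)\{\wh\ell(Y_i)-\Gamma(m(X_i))\}$ by
$\ell(\varepsilon_i)-E\{\ell(\varepsilon_i)\mid X_i\}$ changes $U^\circ$ by a
centered term of variance $o_P(a^2)$. Since $N=o(n)$, we get
$U^\circ=aI(x)Z_n(x)+o_P(a)$. Now (\ref{Gam}) yields
$$U(0)=U^\circ-I_n\Delta_h+o_*(a),\qquad U(0)-U(\sigma)=\sigma\{I_n+o_*(1)\}.$$
The second term of $\wh\theta(x)$ is thus $aZ_n(x)-\Delta_h+o_P(a)$, and its
first term is $m_h(x)+c_n+\Delta_h$.
\end{proof}

\begin{theorem}\label{main}
Assume C1--C4. At finitely many distinct points $x$ of $(0,1)^d$, the variables
$Z_n(x)$ converge jointly to independent variables
$Z(x)\sim N(0,\|K\|_2^2/I(x))$, and the following expansions hold.\\
(i) Without any tail condition,
$$\wt m_n(x)-\wt m_n(x')=m_h(x)-m_h(x')+a\{Z_n(x)-Z_n(x')\}+o_P(a).$$
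(ii) If $(nh^d)^{1/2}r_{n,0}\to0$ then, uniformly in $y\in\mathbb R$,
$$(nh^d)^{1/2}\{\wt F_{Y|X,n}(y;x)-F(y-m_h(x))\}=-f(y-m(x))Z_n(x)+o_P(1).$$
If moreover $0<u_1\le u_2<1$ and $f>0$ on $[F^{-1}(u_1),F^{-1}(u_2)]$ then,
uniformly in $u\in[u_1,u_2]$,
$$(nh^d)^{1/2}\{\wt q_n(u;x)-m_h(x)-F^{-1}(u)\}=Z_n(x)+o_P(1).$$
(iii) If C5 holds, $\int t\,dF=0$ and $(nh^d)^{1/2}r_{n,1}\to0$, then
$$(nh^d)^{1/2}\{\wt m_n(x)-m_h(x)\}=Z_n(x)+o_P(1).$$
(iv) If the tail conditions of (ii) and (iii) are replaced by
$r_{n,0}=O(n^{-c})$ for some $c>0$, the errors of $\wt F_{Y|X,n}(\cdot;x)$ and
$\wt m_n(x)$ are $O_P(a+r_{n,0})$ and $O_P(a+r_{n,1})$, respectively.
\end{theorem}
\begin{proof}
The conditional density of $\varepsilon$ given $X$ is at most $Cf$, and $I$ is
continuous by dominated convergence. Hence $Z_n(x)$ satisfies Lindeberg's
condition and its variance tends to $\|K\|_2^2/I(x)$. The kernel windows of
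distinct points are eventually disjoint, so the covariances vanish.

Assertion (i) follows from Proposition \ref{onestep}, since $c_n$ does not
depend on $x$. By Proposition \ref{tails},
\begin{align*}
\wt F_{Y|X,n}(y;x)&=F(y-\wh\theta(x)+c_n)+O_P(r_{n,0})+o_P(a),\\
\wt m_n(x)&=\wh\theta(x)-c_n+\textstyle\int t\,dF+O_P(r_{n,1})+o_P(a).
\end{align*}
Proposition \ref{onestep} and the uniform continuity of $f$ give the assertions
for these two estimators. Under the assumptions of (ii), inverting the bound of
Proposition \ref{tails} gives $\wh F^{-1}(u)+c_n=F^{-1}(u)+o_P(a)$ on
$[u_1,u_2]$, and $\wt q_n(u;x)=\wh\theta(x)+\wh F^{-1}(u)$. The centering
terms $F(y-m_h(x))$, $m_h(x)+F^{-1}(u)$ and $m_h(x)+\int t\,dF$ do not depend
on the normalization $m(0)=0$.
\end{proof}

If the moments of $K$ of orders $1,\dots,\lceil s\rceil-1$ vanish, then
$m_h(x)-m(x)=O(h^s)$, and $m_h$ may be replaced by $m$ when $nh^{d+2s}\to0$.
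For $d=1$, $s=2$ and a symmetric kernel, this is the condition $nh^5\to0$ of
\cite{pons}. The limits at distinct points are independent, so the convergence
is functional in $y$ and finite-dimensional in $x$.

\section{Efficiency and necessity of the tail condition}\label{lower}
Fix $x\in(0,1)^d$ and $y$ with $0<F(y-m(x))<1$. Consider the parameters
$$\psi_0=F(y-m_h(x)),\qquad\psi_1=m_h(x)+\int t\,dF,$$
and put $b_0=-f(y-m(x))$, $b_1=1$. For $j=1$, assume C5 and $\int t\,dF=0$
under $P$. Two kinds of local alternatives $P^{(n)}$ are used.
\begin{itemize}
\item[(A)] $m$ is replaced by $m+a\,\xi((\cdot-x)/h)$, where $\xi$ is smooth
with compact support. The functions $F$ and $F_T$ are unchanged, and $g$ is
adjusted so that $g^*$ is unchanged.
\item[(B)] $m$, $g$ and $F_T$ are unchanged. The density $f$ is replaced by
densities $f_n\propto(1-\phi_n)f$ with bounded Fisher information, where
$|\phi_n|\le1/2$ and $n\int\phi_n^2G\,dF=O(1)$.
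\end{itemize}
These alternatives satisfy C1--C3 for large $n$. For C3 in case (B), note that
$\int_{t_0}^\infty|\phi_n|dF\to0$ and that $\log\Fb$ is not affine on
$[t_1,t_2]$. When $h$ is of order $n^{-1/(2s+d)}$, the functions in (A) stay in
a fixed ball of $C^s$.

Let $\psi_j^{(n)}$ be the value of the parameter under $P^{(n)}$. An estimator
$\wh\psi_n$ is called \emph{regular} if $(\wh\psi_n-\psi_j^{(n)})/a$ has one
and the same limit in distribution under $P$ and under all these alternatives.

\begin{theorem}\label{opt}
Let $j=0$ or $j=1$.\\
(i) The limit of a regular estimator of $\psi_j$ is distributed as the sum of
$b_jZ(x)$ and an independent variable.\\
(ii) A regular estimator with the limit $b_jZ(x)$ exists if and only if
$(nh^d)^{1/2}r_{n,j}\to0$. In that case $\wt F_{Y|X,n}(y;x)$, for $j=0$, and
$\wt m_n(x)$, for $j=1$, are such estimators.\\
(iii) There are $c>0$ and an alternative (B) such that, for every estimator and
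all large $n$, the error is at least $c\,r_{n,j}$ with probability at least $c$
under $P$ or under $P^{(n)}$.
\end{theorem}
\begin{proof}
Write $I$, $Z_n$ and $Z$ for their values at $x$.

\emph{Alternatives (A).} Given $m(X)=\theta$, the density of $(T,Y)$ with
respect to $dF_T\,dy$ is proportional to $1_{\{t\le y\}}f(y-\theta)$. By C2,
its square root is continuously differentiable in $L^2$ with respect to
$\theta$. Le Cam's second lemma shows that the log-likelihood ratio is
$$a\sum_i\xi\Big(\frac{X_i-x}h\Big)
[\ell(\varepsilon_i)-E\{\ell(\varepsilon_i)\mid X_i\}]
-\frac I2\|\xi\|_2^2+o_P(1).$$
The first term converges to $N(0,I\|\xi\|_2^2)$ jointly with $Z_n$, and it
equals $IZ_n$ when $\xi=K$. Moreover
$(\psi_j^{(n)}-\psi_j)/a\to b_j\int K\xi$. By Le Cam's third lemma, $Z_n$
converges to $Z+\int K\xi$ under $P^{(n)}$.

We follow the classical proof of H\'ajek's convolution theorem by
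characteristic functions \cite{bkrw}. For a regular estimator, let $(S,Z)$ be a
subsequential limit under $P$ of $(S_n,Z_n)$, where $S_n=(\wh\psi_n-\psi_j)/a$.
Apply the third lemma to smooth functions $\xi$ converging in $L^2$ to
$\zeta K$. For all real $u$ and $\zeta$, this gives
$$Ee^{iuS}=E\exp\{iu(S-b_j\zeta\|K\|_2^2)+\zeta IZ-\zeta^2I\|K\|_2^2/2\}.$$
The right side is an entire function of $\zeta$. Taking $\zeta I=i(v-ub_j)$,
$$Ee^{iu(S-b_jZ)+ivZ}=Ee^{iuS}\exp\{(u^2b_j^2-v^2)\|K\|_2^2/(2I)\}.$$
So $S-b_jZ$ and $Z$ are independent, which proves (i). If $S$ is distributed as
$b_jZ$, then $S=b_jZ$ for every subsequential limit, that is
\begin{equation}\label{lin}
S_n=b_jZ_n+o_P(1).
\end{equation}

\emph{Alternatives (B).} The likelihood ratio of one observation is
$\varrho=\{1-\phi_n(\varepsilon)\}/\{1-\int\phi_nG\,dF\}$. It is at most 3 and
$E(\varrho-1)^2=O(1/n)$. The likelihood ratio of the sample has therefore a
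bounded second moment, and the alternatives are contiguous.

We show that $Z_n$ still converges to $Z$ under $P^{(n)}$. Let $\zeta_n$ be one
of its $n$ terms. Then $E\zeta_n=0$ and, for every $\beta\ge0$,
$$nE\{\zeta_n^2\beta(\varepsilon)\}\le C\int_{\{G>0\}}(1+\ell^2)\beta\,dF .$$
Since $\phi_n\to0$ in $F$-measure on $\{G>0\}$, the limit of the variance is
unchanged. Lindeberg's condition still holds because $\varrho\le3$. The mean of
$Z_n$ is at most $2n|E\zeta_n\phi_n(\varepsilon)|$ in absolute value. Split this
expectation according to whether $G(\varepsilon)\le h^{d/2}$ or not. As
$\zeta_n$ vanishes outside the kernel window, the Cauchy-Schwarz inequality
bounds the mean by
$$C\Big\{\int_{\{0<G\le h^{d/2}\}}(1+\ell^2)dF\Big\}^{1/2}
+C\Big\{nh^d\int_{\{G>h^{d/2}\}}\phi_n^2\,dF\Big\}^{1/2}.$$
The first term tends to zero and the second one is $O(h^{d/4})$.

By Proposition \ref{dual}(i), and the Cauchy-Schwarz inequality on
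$(t_0,\infty)$ when $j=1$, we have
$|\psi_j^{(n)}-\psi_j|\le C(r_{n,j}+n^{-1/2})$. Suppose $r_{n,j}=o(a)$. The
expansions of Theorem \ref{main} remain valid under (A) and (B), by contiguity.
With the limits of $Z_n$ found above, they show that the estimators are
regular. This is the sufficiency in (ii).

\emph{A least favorable alternative.} With $\phi^*$ from Proposition
\ref{dual}(ii), let $\varphi=\phi^*\circ F^{-1}$ on $(0,1)$ and $\varphi=0$ on
$[1,\infty)$. For a constant $k>1$, define
$$\wt\varphi(u)=\frac1{2ku}\int_{ku}^{2ku}\varphi,\qquad
\phi_n=\wt\varphi\circ F .$$
Then $\varphi(2ku)\le2\wt\varphi(u)\le\varphi(u)$, $|\wt\varphi'(u)|\le2/u$, and
$\wt\varphi=0$ on $[1/k,\infty)$. Since $f(t)=-\int_{-\infty}^t\ell\,dF$,
Hardy's inequality gives
$\int\phi_n'^2dF\le4\int(f/F)^2dF\le16I_f$. So $\phi_n$ defines an alternative
(B). As $w_j\circ F^{-1}$ is nonincreasing,
$$\int\phi_nw_j\,dF\ge\frac1{4k}\int\phi^*w_j\,dF\ge\frac{r_{n,j}}{8k}.$$
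For $j=0$, take $1/k<F(y-m(x))$. Then
$\psi_0-\psi_0^{(n)}\ge\Fb(y-m_h(x))\int\phi_ndF$ for large $n$. For $j=1$, take
$k$ with $F^{-1}(1/k)<0$. Then
$\psi_1^{(n)}-\psi_1\ge\int|t|\phi_ndF\ge c\int w_1\phi_ndF$. In both cases
\begin{equation}\label{sep}
|\psi_j^{(n)}-\psi_j|\ge c\,r_{n,j}.
\end{equation}

Suppose that a regular estimator has the limit $b_jZ$. By (\ref{lin}) and
contiguity, $S_n$ converges to $b_jZ$ under this alternative. By regularity, so
does $S_n-(\psi_j^{(n)}-\psi_j)/a$. Hence $\psi_j^{(n)}-\psi_j=o(a)$, and
(\ref{sep}) proves the necessity in (ii).

Finally, let $A_n=\{|\wh\psi_n-\psi_j|\ge|\psi_j^{(n)}-\psi_j|/2\}$. The bound
on the second moment of the likelihood ratio gives
$P^{(n)}(A_n)\le CP(A_n)^{1/2}$. So either $P(A_n)\ge(2C)^{-2}$ or
$P^{(n)}(A_n^c)\ge1/2$, and (iii) follows from (\ref{sep}).
\end{proof}

Assertion (i) uses only the alternatives (A). The bound is therefore the same
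when $F$ and $F_T$ are known. Assertion (iii) shows that the terms $r_{n,j}$ in
Theorem \ref{main}(iv) cannot be improved.

\section{Comparison of the variances and of the conditions}\label{comp}
Let $t=y-m(x)$ with $0<F(t)<1$, and omit the common factor $\|K\|_2^2$. The
product-limit estimator \cite{pons,igl} has the variance $v_1$ below. The
kernel average with weights $1/F_T(Y_i)$, on which \cite{ol,lop} are based,
has the variance $v_2$, and $\wt F_{Y|X,n}$ has the variance $v_3$:
$$v_1=\Fb^2(t)\int_{-\infty}^t\frac{dF}{\Fb^2G_x},\qquad
v_2=\int\frac{\varphi_t^2}{G_x}\,dF,\qquad v_3=\frac{f^2(t)}{I(x)},$$
where $\varphi_t=1_{(-\infty,t]}-F(t)$. When (\ref{wood}) fails, $v_1$ and $v_2$
are infinite. Otherwise, since $G_x$ is nondecreasing,
$$v_1-v_2\ge\frac1{G_x(t)}\Big\{\Fb^2(t)\int_{-\infty}^t(\Fb^{-2}-1)\,dF
-F^2(t)\Fb(t)\Big\}=0 .$$
For every $b$, $\int\varphi_t(\ell-b)\,dF=-f(t)$, and the Cauchy-Schwarz
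inequality gives $v_3\le v_2$. Equality requires $\varphi_t/G_x$ to be
proportional to the centered score, which is possible for at most one value of
$F(t)$. Thus $v_3<v_2\le v_1$ at all levels but at most one. For the mean,
$\int u(\ell(u)-b)\,dF(u)=1$ gives in the same way
$1/I(x)\le\int u^2G_x^{-1}(u)\,dF(u)$.

On the additive scale and with a unit weight, the oracle variance of
\cite{lmnv} is $1/I_0(x)$, where $I_0(x)=\int(\lambda'/\lambda)^2G_x\,dF$. By the
identity of \cite{ej} for the Fisher information in terms of the hazard,
$I_0(x)=g^*(x)E[{\rm var}\{\ell(\varepsilon)\mid X,T\}\mid X=x]$. Since
$E\{\ell(\varepsilon)\mid X,T\}=\lambda(T-m(X))$,
$$I(x)=I_0(x)+g^*(x)\,{\rm var}\{\lambda(T-m(x))\mid X=x\}.$$
The variance $1/I(x)$ is strictly smaller unless $\lambda(T-m(x))$ is
degenerate. The gain comes from the independence of $T$ and $X$, which is
assumed in \cite{pons} and is not used in \cite{lmnv}.

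If (\ref{wood}) holds at every interior point, one of these points $x$ is such
that $\{m\ge m(x)\}$ has a positive measure. Then $G\ge cG_x$ and
$r_{n,0}=O(n^{-1/2})=o(a)$. Under a gap between the supports and C5, the same
holds for $r_{n,1}$. The two following examples show that the new condition is
strictly weaker.

Let $\varepsilon$ and $T$ be Gaussian, with
$\rho={\rm var}\,\varepsilon/{\rm var}\,T$ in the population. As $t\to-\infty$,
$G(t)=F(t)^{\rho+o(1)}$, and (\ref{rn}) gives
$$r_{n,j}=n^{-1/\max(2,1+\rho)+o(1)},\qquad j=0,1.$$
Condition (\ref{wood}) fails for every $\rho>1$. With $h$ of the optimal order
$n^{-1/(2s+d)}$, the efficient Gaussian limit holds for $\rho<1+d/s$. For
$\rho>1+d/s$, no estimator has the rate $a$ both under $P$ and under its local
alternatives. For $d=1$ and $s=2$, the threshold moves from $1$ to $3/2$.

Let now $T=0$, let $F$ have the support $[-1,1]$, and suppose $\min m>-1$ and
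$\max m>1$. Then C3 holds and $G(-1)>0$, so $r_{n,j}=O(n^{-1/2})$. At a point
where $m(x)<1$, the responses in $(m(x)-1,0)$ are never observed and the kernel
product-limit estimator is inconsistent. Theorem \ref{main} still gives
efficient estimators of the whole conditional distribution function at $x$ and
of its mean.

\begin{thebibliography}{99}
\bibitem{abgk} Andersen, P.K., Borgan, \O., Gill, R.D. and Keiding, N. (1993).
\emph{Statistical Models Based on Counting Processes}. Springer, New York.
\bibitem{bcy} Bhattacharya, P.K., Chernoff, H. and Yang, S.S. (1983).
Nonparametric estimation of the slope of a truncated regression.
\emph{Ann. Statist.} \textbf{11} 505--514.
\bibitem{bickel} Bickel, P.J. (1982). On adaptive estimation.
\emph{Ann. Statist.} \textbf{10} 647--671.
\bibitem{bkrw} Bickel, P.J., Klaassen, C.A.J., Ritov, Y. and Wellner, J.A.
(1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}.
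Johns Hopkins University Press, Baltimore.
\bibitem{bbl} Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of
classification: a survey of some recent advances.
\emph{ESAIM Probab. Stat.} \textbf{9} 323--375.
\bibitem{chen} Chen, S. (2010). Non-parametric identification and estimation of
truncated regression models. \emph{Rev. Econom. Stud.} \textbf{77} 127--153.
\bibitem{dl} Donoho, D.L. and Liu, R.C. (1991). Geometrizing rates of
convergence, II. \emph{Ann. Statist.} \textbf{19} 633--667.
\bibitem{ej} Efron, B. and Johnstone, I.M. (1990). Fisher's information in terms
of the hazard rate. \emph{Ann. Statist.} \textbf{18} 38--62.
\bibitem{gj} Gill, R.D. and Johansen, S. (1990). A survey of product-integration
with a view toward application in survival analysis.
\emph{Ann. Statist.} \textbf{18} 1501--1555.
\bibitem{igl} Iglesias-P\'erez, C. and Gonz\'alez-Manteiga, W. (1999). Strong
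representation of a generalized product-limit estimator for truncated and
censored data with some applications.
\emph{J. Nonparametr. Statist.} \textbf{10} 213--244.
\bibitem{ly} Lai, T.L. and Ying, Z. (1992). Asymptotically efficient estimation
in censored and truncated regression models.
\emph{Statist. Sinica} \textbf{2} 17--46.
\bibitem{lop} Lemdani, M., Ould-Sa\"id, E. and Poulin, N. (2009). Asymptotic
properties of a conditional quantile estimator with randomly truncated data.
\emph{J. Multivariate Anal.} \textbf{100} 546--559.
\bibitem{ll} Lewbel, A. and Linton, O. (2002). Nonparametric censored and
truncated regression. \emph{Econometrica} \textbf{70} 765--779.
\bibitem{lmnv} Linton, O., Mammen, E., Nielsen, J.P. and Van Keilegom, I.
(2011). Nonparametric regression with filtered data.
\emph{Bernoulli} \textbf{17} 60--87.
\bibitem{lx} Linton, O. and Xiao, Z. (2007). A nonparametric regression
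estimator that adapts to error distribution of unknown form.
\emph{Econometric Theory} \textbf{23} 371--413.
\bibitem{nem} Nemirovski, A. (2000). Topics in non-parametric statistics.
\emph{Lecture Notes in Math.} \textbf{1738} 85--277. Springer, Berlin.
\bibitem{ol} Ould-Sa\"id, E. and Lemdani, M. (2006). Asymptotic properties of a
nonparametric regression function estimator with randomly truncated data.
\emph{Ann. Inst. Statist. Math.} \textbf{58} 357--378.
\bibitem{pons} Pons, O. (2007). Regression for partially observed variables and
nonparametric quantiles of conditional probabilities. arXiv:0710.3666.
\bibitem{sw} Stute, W. and Wang, J.-L. (2008). The central limit theorem under
random truncation. \emph{Bernoulli} \textbf{14} 604--622.
\bibitem{vka} Van Keilegom, I. and Akritas, M.G. (1999). Transfer of tail
information in censored regression models.
\emph{Ann. Statist.} \textbf{27} 1745--1784.
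\bibitem{wood} Woodroofe, M. (1985). Estimating a distribution function with
truncated data. \emph{Ann. Statist.} \textbf{13} 163--177.
\bibitem{yss} Young, E.H., Shah, R.D. and Samworth, R.J. (2026). Outrigger local
polynomial regression. arXiv:2603.11282.
\end{thebibliography}
\end{document}
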